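\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{\textbf{The PLS residual polynomials through Lagrange interpolation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Gamboa and Loubes based their study of Partial Least Squares (PLS) on a formula that expresses each residual polynomial as a weighted average of polynomials with roots in the spectrum of the covariance matrix. We give an elementary proof of this formula. We interpolate the unknown residual polynomial at zero and at $k$ eigenvalues, and we average over the choice of these eigenvalues. The unwanted terms then regroup into normal equations and vanish. No determinant, permutation or orthogonal polynomial is needed, and repeated eigenvalues are allowed. We also recover the exact expressions of the empirical risk and of the prediction error.
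\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1ex]
Partial Least Squares, residual polynomials, Lagrange interpolation, Heine's formula.
\end{center}

\section{Introduction}

PLS regresses the response on a Krylov subspace which is itself built from the response \citep{Hel}. The estimator is therefore a nonlinear function of the data. It nevertheless has a closed form. At step $k$, its residual polynomial is an average of the products $\prod_{j\in S}(1-x/\lambda_j)$ over all sets of $k$ eigenvalues, with explicit weights. This is Theorem 3.4 of \cite{BGLb}, the result on which the framework of that paper rests. It was proved in \citet[Theorem 4.1]{BGLa}, by showing that the residual polynomials are orthogonal, writing them with determinants of moments, and symmetrizing the expansions of these determinants.

Two shorter routes are known. First, once orthogonality is established, the theorem is a renormalized form of Heine's formula \citep[Section 2.2]{Sze}. The quickest proof of Heine's formula that we know checks the orthogonality of the proposed polynomial by antisymmetrizing in $k+1$ variables \citep[Section 5.2.1]{EKR}. Second, a least squares solution is always a weighted average of the solutions of the square subsystems. This goes back to \cite{Jac}; see also \cite{Ber} and \cite{BT}. The usual proof combines Cramer's rule with the Cauchy--Binet formula, and \citet[Theorems 2.3 and 3.2]{Fos} obtains the PLS formula in this way. \cite{DW} prove the general statement by induction, using rank-one updates of inverses and determinants. In probabilistic terms, it says that interpolation at suitable random nodes is unbiased \citep{EZ,KL}.

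The formula and its link with interpolation are thus classical. What we propose is a more direct proof, in which Lagrange's formula is applied to the unknown minimizer itself. Beyond the orthogonality of a least squares residual, it uses one fact: two polynomials of degree at most $k$ that agree at $k+1$ points are equal. We have not seen this argument elsewhere.

Section \ref{sec:frame} fixes the notation. Section \ref{sec:main} contains the theorem, its proof and a comparison with the earlier proofs. Sections \ref{sec:risk} and \ref{sec:mse}, which are not needed for the theorem, prove the two exact risk identities of \cite{BGLb}.

\section{Framework}
\label{sec:frame}

\subsection{The regression model}

Let $Y=X\beta^*+\varepsilon$, where $X$ is a real $n\times p$ matrix of rank $r$, $\beta^*\in\mathbb R^p$ and $\varepsilon\in\mathbb R^n$. All our statements hold for each realization of $(X,\varepsilon)$, so no distributional assumption is made.

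\subsection{Spectral decomposition of the design}

Let $u_1,\dots,u_n$ be an orthonormal basis of eigenvectors of $XX^T$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_r>0$ and $\lambda_i=0$ for $i>r$. Put
\[
p_i=(X\beta^*)^Tu_i,\qquad \tilde\varepsilon_i=\varepsilon^Tu_i,\qquad
\hat p_i=Y^Tu_i=p_i+\tilde\varepsilon_i .
\]
Let $d$ be the number of distinct values among the $\lambda_i$ with $i\leq r$ and $\hat p_i\neq0$. Throughout the paper, $1\leq k\leq d$. The setting of \cite{BGLb} is the case $d=r=\min(n,p)$.

\paragraph{Notation.} We write $\mathcal P_{k,0}$ for the space of polynomials of degree at most $k$ that vanish at $0$. The letters $A,S,T$ stand for subsets of $\{1,\dots,r\}$, and $S\setminus i$ means $S\setminus\{i\}$. Empty products equal $1$ and empty sums equal $0$.

\section{Connections between PLS and Lagrange interpolation}
\label{sec:main}

\subsection{The residual polynomials and the normal equations}

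As in \cite{BGLb}, and following \cite{Hel}, we take the PLS estimator $\hat\beta_k$ to be a minimizer of $\|Y-X\beta\|^2$ over
\[
\mathcal K^k=\{P(X^TX)X^TY:\ \deg P\leq k-1\}.
\]
Write $\hat\beta_k=\hat P_k(X^TX)X^TY$ with $\deg\hat P_k\leq k-1$. The \emph{residual polynomial} is $\hat Q_k(x)=1-x\hat P_k(x)$.

Since $XP(X^TX)X^T=XX^TP(XX^T)$, we have
\[
Y-X\hat\beta_k=\hat Q_k(XX^T)Y,\qquad
X\mathcal K^k=\{G(XX^T)Y:\ G\in\mathcal P_{k,0}\}.
\]
The least squares residual is orthogonal to $X\mathcal K^k$. In the basis $(u_i)$, this gives the normal equations
\begin{equation}
\label{eq:normal}
\sum_{i=1}^r\hat p_i^2\,\hat Q_k(\lambda_i)\,G(\lambda_i)=0
\qquad\text{for all }G\in\mathcal P_{k,0}.
\end{equation}
The indices $i>r$ do not contribute because $G(0)=0$.

\subsection{Expression of the residual polynomials}

To a set $S$ we attach the polynomial and the weight
\[
q_S(x)=\prod_{j\in S}\Big(1-\frac{x}{\lambda_j}\Big),\qquad
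W_S=\prod_{j\in S}\hat p_j^2\lambda_j^2
\prod_{\substack{j,l\in S\\ j<l}}(\lambda_j-\lambda_l)^2 .
\]
For $S=\{j_1,\dots,j_k\}$, the last product is the factor $V(\lambda_{j_1},\dots,\lambda_{j_k})^2$ of \cite{BGLb}. The total weight $Z_k=\sum_{|S|=k}W_S$ is positive exactly when $k\leq d$.

\begin{theorem}[Blaz\`ere, Gamboa and Loubes]
\label{thm:main}
For $1\leq k\leq d$,
\[
\hat Q_k(x)=\sum_{|S|=k}\frac{W_S}{Z_k}\prod_{j\in S}\Big(1-\frac{x}{\lambda_j}\Big).
\]
\end{theorem}

\begin{proof}
Let $G_A(x)=x\prod_{j\in A}(x-\lambda_j)$, and fix $S$ with $|S|=k$. Collecting the factors of $W_S$ that involve a given $i\in S$, we get
\begin{equation}
\label{eq:weight}
W_S=W_{S\setminus i}\;\hat p_i^2\,G_{S\setminus i}(\lambda_i)^2 .
\end{equation}
Lagrange's formula at the nodes $0$ and $(\lambda_i)_{i\in S}$, cleared of denominators, reads
\begin{equation}
\label{eq:lagrange}
W_S\big(\hat Q_k(x)-q_S(x)\big)
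=\sum_{i\in S}W_{S\setminus i}\,G_{S\setminus i}(x)\;
\hat p_i^2\,\hat Q_k(\lambda_i)\,G_{S\setminus i}(\lambda_i).
\end{equation}
Indeed, if $W_S=0$, every term is zero by \eqref{eq:weight}. Otherwise the $k+1$ nodes are distinct, and both sides have degree at most $k$, vanish at $0$ and equal $W_S\hat Q_k(\lambda_i)$ at $\lambda_i$ for $i\in S$.

Now sum \eqref{eq:lagrange} over $S$ and group the terms according to $A=S\setminus i$:
\[
Z_k\hat Q_k(x)-\sum_{|S|=k}W_S\,q_S(x)
=\sum_{|A|=k-1}W_A\,G_A(x)
\sum_{i\notin A}\hat p_i^2\,\hat Q_k(\lambda_i)\,G_A(\lambda_i).
\]
Each inner sum may be extended to all $i\leq r$, since $G_A(\lambda_i)=0$ for $i\in A$. As $G_A\in\mathcal P_{k,0}$, it is zero by \eqref{eq:normal}.
\end{proof}

\subsection{Interpretation and comparison with earlier proofs}

The proof explains the form of the weights. In Lagrange's formula for $\hat Q_k-q_S$, the coefficient of $G_A$ is the quotient $\hat Q_k(\lambda_i)/G_A(\lambda_i)$. The normal equations involve the product $\hat p_i^2\hat Q_k(\lambda_i)G_A(\lambda_i)$. To turn the quotient into the product, the weight should be multiplied by $\hat p_i^2G_A(\lambda_i)^2$ when $i$ is added to $A$. Starting from $W_\emptyset=1$, this rule produces exactly the weights $W_S$.

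The proofs of \cite{BGLa} and \cite{Fos} solve the normal equations by determinants, expand these determinants over subsets, and evaluate Vandermonde determinants. None of these three steps occurs above, where the Vandermonde factor is only ever a product.

The route through antisymmetrization starts from the proposed answer. It proves orthogonality by a signed sum over the permutations of $k+1$ variables. One must then identify the result with $\hat Q_k$, using the uniqueness of the orthogonal polynomials for the measure $\sum_i\lambda_i\hat p_i^2\delta_{\lambda_i}$ and a renormalization at $0$. Our proof has no orthogonality to establish, because the only cancellation it uses is \eqref{eq:normal}, which comes with the definition of PLS. It has no identification step either. It applies to any choice of $\hat\beta_k$ and $\hat P_k$, so their uniqueness is a consequence.

Two of our devices are standard. Equation \eqref{eq:weight} is the Vandermonde case of the ``base times height'' rule for volumes, and passing from $(S,i)$ to $(A,i)$ is a familiar double count. Both are used, for sets with one more element, in the computation of the expected loss of volume sampling by \cite{DW}. The double count also appears in classical proofs of Kirchhoff's formula for electrical currents, where spanning trees are grouped by the forest left after deleting an edge.

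\section{Empirical risk}
\label{sec:risk}

Set $R=\sum_{i=r+1}^n\hat p_i^2$ and $D_T=W_T/\prod_{j\in T}\lambda_j^2$. The next statement is Proposition 6.1 of \cite{BGLb}, where the product $\hat p_{j_1}^2\cdots\hat p_{j_{k+1}}^2$ should stop at $j_k$. A ratio of the same kind is known for the GMRES residual norms of normal matrices \citep{DMSS}.

\begin{prop}
For $1\leq k\leq d$,
\[
\|Y-X\hat\beta_k\|^2
=R+\frac1{Z_k}\sum_{|T|=k+1}D_T
=R+\sum_{|S|=k}\frac{W_S}{Z_k}\sum_{i=1+\max S}^{r}\hat p_i^2\,q_S(\lambda_i)^2 .
\]
\end{prop}

\begin{proof}
For $i\in T$, the definitions give
\begin{equation}
\label{eq:D}
D_T=W_{T\setminus i}\,\hat p_i^2\,q_{T\setminus i}(\lambda_i)^2 .
\end{equation}
The choice $i=\max T$ proves the second equality.

For the first one, we use \eqref{eq:normal} with $G=1-\hat Q_k$, then Theorem \ref{thm:main} and the fact that $q_S(\lambda_i)=0$ for $i\in S$:
\begin{align*}
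\|Y-X\hat\beta_k\|^2-R
&=\sum_{i=1}^r\hat p_i^2\,\hat Q_k(\lambda_i)^2
=\sum_{i=1}^r\hat p_i^2\,\hat Q_k(\lambda_i)\\
&=\frac1{Z_k}\sum_{|T|=k+1}\ \sum_{i\in T}
W_{T\setminus i}\,\hat p_i^2\,q_{T\setminus i}(\lambda_i).
\end{align*}
It remains to show that the inner sum is $D_T$. If $D_T=0$, each of its terms vanishes by \eqref{eq:D}. Otherwise the $k+1$ points $(\lambda_i)_{i\in T}$ are distinct. At each of them, by \eqref{eq:D}, the polynomial
\[
\sum_{i\in T}W_{T\setminus i}\,\hat p_i^2\,q_{T\setminus i}(\lambda_i)\,q_{T\setminus i}(x)
\]
takes the value $D_T$. Its degree is at most $k$, so it is constant. Its value at $0$ is the inner sum.
\end{proof}

\section{Mean Square Error}
\label{sec:mse}

The study of the Mean Square Error in \cite{BGLb} rests on their Proposition 7.1. As they observed, it requires only the case $G=1-\hat Q_k$ of \eqref{eq:normal}. Their computation can be reduced to one scalar identity.

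\begin{prop}
For $1\leq k\leq d$,
\[
\|X\beta^*-X\hat\beta_k\|^2
=\sum_{i=1}^r\hat Q_k(\lambda_i)\,p_i^2
+\sum_{i=1}^r\big(1-\hat Q_k(\lambda_i)\big)\,\tilde\varepsilon_i^2 .
\]
\end{prop}

\begin{proof}
Let $t_i=\hat Q_k(\lambda_i)$. The coordinate of $X\beta^*-X\hat\beta_k$ along $u_i$ is $p_i-(1-t_i)\hat p_i$ for $i\leq r$, and $0$ for $i>r$. Since $\hat p_i=p_i+\tilde\varepsilon_i$,
\[
\big(p_i-(1-t_i)\hat p_i\big)^2
=t_i\,p_i^2+(1-t_i)\,\tilde\varepsilon_i^2-t_i(1-t_i)\,\hat p_i^2 .
\]
When we sum over $i\leq r$, the last terms add up to zero by \eqref{eq:normal} with $G=1-\hat Q_k$.
\end{proof}

\section{Conclusion}

The explicit form of the PLS residual polynomials follows from one interpolation identity and one exchange of sums. The argument covers every case in which the formula makes sense, that is, whenever $Z_k>0$. The exact expressions for the filter factors $1-\hat Q_k(\lambda_i)$, the empirical risk and the prediction error can therefore be derived directly from the normal equations.

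\end{document}
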